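# Exact Clustering by Variable Branching Needs $n^{\Omega(n)}$ Nodes on Every Compact Sign-Based Linear Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The clique partitioning problem asks for a partition of an edge-weighted complete graph on $n$ vertices with the largest total weight inside the clusters. Its integer programming formulation can be made much smaller by exploiting the signs of the weights. We ask how far any such reformulation can reduce the search. We consider all polynomial-size mixed-integer linear formulations that depend on the instance only through its signs, with arbitrary auxiliary variables and coefficients. The search may be any tree that branches on the integer variables and prunes by linear programming bounds. For weights drawn uniformly from $\{\pm1,\pm3\}$, we prove unconditionally that every such formulation needs $n^{\Omega(n)}$ nodes with high probability, although dynamic programming takes only $3^n\mathrm{poly}(n)$ steps. The constant in the exponent depends on the degree of the polynomial bounding the number of integer variables. For instances with at most $m$ positive edges, where $2n\le m\le\binom n2$, the best worst-case tree size is $(m/n)^{\Theta(n)}$, and the formulation of Miyauchi, Sonobe, and Sukegawa (2018) attains it. We also prove a counterpart for clause learning on the edge variables.

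## 1 Introduction

Many clustering tasks come with a score for each pair of objects, expressing how desirable it is to put the two together. In the *clique partitioning problem* (CPP), the input is a complete graph $G=(V,E,c)$ with $V=[n]$ and weights $c\in\mathbb Q^E$. A partition of $V$ is represented by the vector $\chi\in\{0,1\}^E$ that marks the edges inside clusters. The task is to compute $\mathrm{opt}(c)=\max_\chi c\cdot\chi$. Correlation clustering, group technology, and modularity maximization are special cases.

Dynamic programming over subsets solves CPP in $3^n\mathrm{poly}(n)$ steps. In practice, one usually writes an integer linear programming (ILP) formulation and runs branch-and-bound with linear programming (LP) bounds. The modeler's main freedom is the choice of formulation, and this paper studies how much that choice can achieve.

**Formulations.** The formulation of Grötschel and Wakabayashi (1989) has $\Theta(n^3)$ triangle inequalities. Dinh and Thai (2015) and Miyauchi and Sukegawa (2015) deleted some of them according to the signs of the weights. Miyauchi, Sonobe, and Sukegawa (2018) reduced their number to $O(nm_{>0})$, where $m_{>0}$ counts the positive edges, and observed large savings in memory and time. Further deletions are due to Koshimura et al. (2022) and Sukegawa (2026). Berg and Järvisalo (2017) gave maximum satisfiability (MaxSAT) encodings, including ones with auxiliary variables for cluster labels.

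**Lower bounds.** Lower bounds for branch-and-bound are known for particular formulations (Jeroslow 1974; Chvátal 1980; Dey, Dubey, and Molinaro 2023; Gläser and Pfetsch 2024). They leave open the possibility that other variables and constraints would make the same problem easy.

Lower bounds that hold for all formulations are known for convex relaxations without branching (Fiorini et al. 2015; Chan et al. 2016; Brown-Cohen and Raghavendra 2020; Kothari and Lin 2026; Pelleriti and Pokutta 2026). They are also known for the number of integer variables (Cevallos, Weltge, and Zenklusen 2018). These results do not bound the search, because a solver builds a different tree for each objective. To our knowledge, no superpolynomial lower bound on tree size was known that holds for every compact formulation of CPP.

### 1.1 Our Contribution

Throughout, a formulation may depend arbitrarily on the signs of the weights, but not on their magnitudes. A *random instance* has independent weights, uniform in $\{\pm1,\pm3\}$. Statements about random instances hold with probability $1-o(1)$, abbreviated w.h.p. Our results are as follows.

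1. On the formulations built from triangle inequalities, variable branching needs $n^{(1-o(1))n}$ leaves for a random instance (Theorem 2). This matches the number of all partitions to first order in the exponent.
2. On every polynomial-size formulation with at most $n^\beta$ integer variables, variable branching needs $n^{(1/(4\beta+4)-o(1))n}$ leaves for a random instance (Theorem 3). This is the main result.
3. For at most $m$ positive edges, where $2n\le m\le\binom n2$, the best worst-case tree size over polynomial-size formulations is $(m/n)^{\Theta(n)}$ (Theorems 2 and 4).
4. Clause learning on the edge variables, with bounds from any polynomial-size formulation, needs $n^{(1/3-o(1))n}$ pruning steps for a random instance (Theorem 5).

The second result is robust. The optimum of a random instance is at most $n^{3/2+o(1)}$, yet $n^{\Omega(n)}$ leaves are needed even to certify the upper bound $n^{1.99}$. The integer variables may have unbounded range, and every node may use all locally valid sparse cuts with polynomially bounded integer coefficients.

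The proof has two parts. First, we fix a large set of partitions. A small LP containing this set greatly overestimates the optimum, except with probability far below $\exp(-n^{3/2})$. Second, we construct a short list of large sets of partitions, before the weights are drawn, such that every small tree has a leaf containing a listed set. A union bound over the list then handles all trees at once. Section 6 shows why some restrictions on the model are necessary.

## 2 Model and Examples

A *formulation* for a sign pattern $\sigma\in\{-1,0,1\}^E$ consists of

- a polyhedron $Q\subseteq\mathbb R^d$ given by $r$ inequalities and any number of equations,
- an affine map $x:\mathbb R^d\to\mathbb R^E$, and
- affine functions $z_1,\dots,z_k$ with $k\ge1$, called the *integer variables*.

A point $p\in Q$ is *feasible* if every $z_i(p)$ is an integer. For every rational $c$ with sign pattern $\sigma$, we require that the maximum of $c\cdot x(p)$ over feasible points is attained and equals $\mathrm{opt}(c)$. The *size* is $r+k$. Coefficients are arbitrary reals, and the formulation need not be efficiently constructible.

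A *tree* is a finite rooted binary tree in which each inner node splits into $z_i\le t$ and $z_i\ge t+1$, for some $i$ and some integer $t$. The *relaxation* of a node is $Q$ intersected with the conditions on its path from the root. The tree *certifies* $U$ if $c\cdot x(p)\le U$ on the relaxation of every leaf.

The tree may depend on $c$ in any way, so all branching rules and primal heuristics are allowed. A bound change obtained by strong branching or reduced-cost fixing counts as a branching with one pruned child. For integer weights, a completed search certifies $\mathrm{opt}(c)+1$, even if it rounds its bounds.

**Example 1 (Edge variables).** The formulations in Section 3 have the integer variables $x_{ij}$, so $k=\binom n2$.

**Example 2 (Auxiliary variables).** Unary and binary encodings of cluster labels are formulations once their clauses are written as inequalities. One may also add a variable for every gate of any polynomial-size circuit that reads the partition and the signs.

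**Example 3 (Sparse disjunctions).** Suppose that a polynomial-size formulation may branch on integer combinations of at most $s$ integer variables, with polynomially bounded coefficients. Listing these combinations among the $z_i$ gives a formulation with $\ln k=O(s\ln n)$.

A formulation may omit some partitions, but it must retain the following ones. Call a partition *$\sigma$-essential* if each cluster is connected by positive edges and every two clusters are joined by a negative edge.

**Lemma 1.** *Let $\sigma$ have no zero entry, and let $\chi$ be $\sigma$-essential. Every formulation for $\sigma$ has a feasible point $p$ with $x(p)=\chi$.*

*Proof.* Give weight $1$ to the positive edges inside clusters and weight $-1$ to the negative edges between clusters. Give every other edge $e$ the weight $\sigma_e/n^2$. Call this vector $c$.

Any other partition separates an edge of weight $1$ or joins an edge of weight $-1$. It therefore loses at least $1$ on these edges, and it gains less than $1/2$ on the rest. Hence $\chi$ is optimal for all $c'$ near $c$.

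Let $p$ be an optimal feasible point for $c$. Then $c'\cdot(x(p)-\chi)\le0$ for all rational $c'$ near $c$, with equality at $c$. This forces $x(p)=\chi$. □

We write a random instance as $c=2\sigma+g$, where $\sigma$ and $g$ are independent and uniform in $\{\pm1\}^E$. Its sign pattern is $\sigma$. By Hoeffding's inequality and a union bound over at most $n^n$ partitions, w.h.p.

$$|c\cdot\chi|,\ |g\cdot\chi|\ \le\ 4n^{3/2}\sqrt{\ln n}\qquad\text{for every partition }\chi. \tag{1}$$

In all lower bounds, $n$ is assumed to be sufficiently large.

## 3 Standard ILP Formulations

We begin with the known formulations. Writing $x_{ij}=x_{ji}$, that of Grötschel and Wakabayashi (1989) is

$$
\begin{aligned}
\mathrm P(G):\quad \max\ \ & c\cdot x\\
\text{s.t.}\ \ & x_{ij}+x_{jl}-x_{il}\le1 &&\text{for distinct } i,j,l\in V,\\
& x\in\{0,1\}^E.
\end{aligned}
$$

The program $\mathrm{RP}^*(G)$ keeps the displayed inequality only when $c_{ij}>0$ or $c_{jl}>0$.

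**Theorem 1** (Miyauchi, Sonobe, and Sukegawa 2018, Section 4.1)**.** *The optimal value of $\mathrm{RP}^*(G)$ is $\mathrm{opt}(c)$.*

Thus $\mathrm{RP}^*(G)$ is a formulation in our sense. Put $x_{ii}=1$. The two retained inequalities $x_{ij}+x_{jl}-x_{il}\le1$ and $x_{ij}+x_{il}-x_{jl}\le1$ show that, in its LP relaxation,

$$c_{ij}>0\ \text{ and }\ x_{ij}=1\quad\Longrightarrow\quad x_{il}=x_{jl}\ \text{ for all } l\in V. \tag{2}$$

Part (b) of the next theorem counts paths in the manner of the tree-resolution bounds for the pigeonhole principle (Iwama and Miyazaki 1999; Dantchev and Riis 2001).

**Theorem 2.**

*(a) If $m_{>0}\le m$ and $m\ge n$, then $\mathrm{RP}^*(G)$ has a tree with at most $(em/n)^n$ leaves that certifies $\mathrm{opt}(c)$.*

*(b) For a random instance, w.h.p. every tree for $\mathrm P(G)$ that certifies $n^2/(50\ln^2n)$ has at least $n^{(1-o(1))n}$ leaves. The same holds after deleting any triangle inequalities.*

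*Proof.* (a) Scan the positive edges in a fixed order. Branch on an edge if its ends lie in different components of the edges already fixed to $1$. Each path has at most $m$ branchings, and at most $n-1$ of them choose $1$. So there are at most $\sum_{j<n}\binom mj\le(em/n)^n$ leaves.

At a leaf, (2) forces $x=1$ inside each component, and all positive edges between components are fixed to $0$. The LP value is thus at most the value of the partition into components.

(b) Let $w=\lceil n/\ln n\rceil$. For $w$ fixed disjoint nonempty sets, the $\binom w2$ total weights between them are independent and symmetric. Each is zero with probability at most $1/4$, and hence positive with probability at least $3/8$. Fewer than $w^2/10$ are positive with probability $e^{-\Omega(w^2)}$. By a union bound, w.h.p. every partition with at least $w$ clusters has at least $w^2/10$ pairs of clusters with total weight at least $1$ between them. Assume this and (1).

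Walk down the tree while maintaining a partition, initially into singletons. Call two clusters *separated* if an edge between them has been fixed to $0$. We may ignore branchings made redundant by $0\le x\le1$. At a branching on $x_{ij}$, choose $1$ if $i$ and $j$ share a cluster, and choose $0$ if their clusters are separated. Otherwise the choice is *free*, and choosing $1$ merges the two clusters.

Let $D=\lfloor w^2/20\rfloor$. Suppose that we have made at most $D$ free choices, including at most $n-w$ merges. Then at least $w^2/20$ unseparated pairs of clusters have positive total weight. Set $x=1$ inside clusters, $x=1/2$ between these pairs, and $x=0$ elsewhere. This point satisfies all fixings and all triangle inequalities. Its value is at least $w^2/40-4n^{3/2}\sqrt{\ln n}>n^2/(50\ln^2n)$, so the current node is not a leaf.

Consequently, the sequences of $D$ free choices with exactly $n-w$ merges lead to disjoint subtrees. Their number is $\binom D{n-w}\ge(D/n)^{n-w}=n^{(1-o(1))n}$. Finally, deleting inequalities only enlarges the relaxations. □

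## 4 Arbitrary Formulations

The preceding proof uses an explicit fractional point, which additional constraints can cut off. We now construct fractional points for an unknown formulation.

A labeling $\ell\in[q]^n$ defines a partition $\chi(\ell)$. We work in the following setting.

**Setting (S).** Let $q\ge2$. Let $\Omega\subseteq[q]^n$ consist of labelings that use each label at most $2n/q$ times. Let $f_1,\dots,f_R$ be real functions on $\Omega$, and put

$$\Lambda=\ln(R+n),\qquad \Delta=\frac{n^2}{q\Lambda^5}.$$

Assume that $q\Lambda^{13}\le\sqrt n$. After these data and a vector $c^0\in\mathbb R^E$ have been fixed, draw $g$ uniformly from $\{\pm1\}^E$ and let $c=c^0+g$.

Call $F\subseteq\Omega$ *loose* if there are reals $(\lambda_\ell)_{\ell\in F}$, possibly negative, that sum to $1$ and satisfy

$$\sum_\ell\lambda_\ell f_j(\ell)\ge\min_Ff_j\ \ \text{for all } j,\qquad \sum_\ell\lambda_\ell\,c\cdot\chi(\ell)\ge\min_{\ell\in\Omega}c\cdot\chi(\ell)+\Delta. \tag{3}$$

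In our applications, each $\ell\in\Omega$ has a feasible point $p_\ell$ given by Lemma 1. The $f_j$ are the $r$ slacks of $Q$ and the $2k$ functions $\pm z_i$, all evaluated at $p_\ell$. Suppose that the relaxation of a node contains $p_\ell$ for every $\ell$ in a loose set. Then it also contains

$$p=\sum_\ell\lambda_\ell\,p_\ell. \tag{4}$$

Indeed, affine combinations preserve equations, and the first part of (3) preserves the inequalities of $Q$ and the branching conditions. The second part of (3) gives $p$ a large objective value.

### 4.1 Large Sets Are Loose

We use the following theorem of Talagrand (1996). There is an absolute constant $C$ such that, for every convex $\rho$-Lipschitz function $\Phi$ on Euclidean space and a uniform sign vector $g$,

$$\Pr\big[|\Phi(g)-\mathbb E\Phi(g)|\ge t\big]\le Ce^{-t^2/(C\rho^2)}. \tag{5}$$

Step 3 below is a martingale version of the level-two inequality from Boolean Fourier analysis. Truncation of slack functions appears in Chan et al. (2016), and Fawzi (2021) used hypercontractivity to bound LP size.

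**Lemma 2.** *In Setting (S), each fixed $F\subseteq\Omega$ with $|F|\ge e^{n/4}$ is loose with probability at least $1-\exp(-n^2/(q\Lambda^9))$.*

*Proof.* Without a subscript, $\mathbb E$ and $\Pr$ refer to a uniform $\ell\in F$. Shift each $f_j$ so that $\min_Ff_j=0$, and append the functions $\chi_e(\ell)$ for $e\in E$. The resulting list has at most $e^{2\Lambda}$ nonnegative functions. Define

$$\mathcal D=\{h:F\to\mathbb R\ :\ \mathbb Eh=0,\ |\mathbb E[hf]|\le\mathbb Ef\text{ for every listed } f\},$$

$$\nu(u)=\max_{h\in\mathcal D}\ u\cdot\mathbb E[h\chi]\qquad(u\in\mathbb R^E).$$

For $h\in\mathcal D$, we have $|\mathbb E[h\chi_e]|\le\mathbb E\chi_e\le1$. Therefore $\|\mathbb E[h\chi]\|_2^2\le\sum_e\mathbb E\chi_e\le n^2/q$. Since $\mathcal D$ is a symmetric polyhedron, the maximum exists, and $\nu$ is a seminorm with Lipschitz constant at most $n/\sqrt q$.

If $\nu(c)\ge\Delta$, a maximizer $h$ gives (3) with $\lambda_\ell=(1+h(\ell))/|F|$. It thus suffices to bound $\nu(c)$ from below.

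*Step 1: a quadratic statistic with light tails.* Let $\pi_v\in\mathbb R^q$ be the conditional distribution of $\ell_v$ given $\ell_1,\dots,\ell_{v-1}$. With $\mathbf e_a$ denoting the $a$-th unit vector, put

$$\xi_v=\mathbf e_{\ell_v}-\pi_v,\qquad \psi_{uv}=\langle\xi_u,\xi_v\rangle\quad(u<v).$$

The $\xi_v$ are martingale differences with $\|\xi_v\|_\infty\le1$ and $\|\xi_v\|_1\le2$. Hence $\mathbb E\psi=0$, $|\psi_{uv}|\le2$, and $\|\psi\|_2\le2n$.

Fix a unit vector $w\in\mathbb R^E$ and $t>0$. Put

$$S_v=\sum_{u<v}w_{uv}\xi_u,\qquad \omega_v=\Big(\sum_{u<v}w_{uv}^2\Big)^{1/2}.$$

Then $w\cdot\psi=\sum_v\langle S_v,\xi_v\rangle$. Let $I_v$ indicate the event $\|S_v\|_\infty\le\sqrt{2t}\,\omega_v$. By Azuma's inequality applied to each coordinate, all $I_v$ equal $1$ except with probability $2nqe^{-t}$.

Both $I_v$ and $S_v$ are determined by $\ell_1,\dots,\ell_{v-1}$. So $\sum_vI_v\langle S_v,\xi_v\rangle$ is a sum of martingale differences bounded by $2\sqrt{2t}\,\omega_v$. The squares of these bounds sum to $8t$. By Azuma's inequality again, the sum exceeds $4t$ in absolute value with probability at most $2e^{-t}$. Taking $t=10\Lambda$ gives

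$$\Pr[|w\cdot\psi|>40\Lambda]\le e^{-8\Lambda}. \tag{6}$$

*Step 2: the statistic correlates with the partition.* Let $Z=\sum_v(1-\pi_v(\ell_v))$. We have

$$2\,\psi\cdot\chi=\sum_{a=1}^q\Big\|\sum_{v:\ell_v=a}\xi_v\Big\|_2^2-\sum_v\|\xi_v\|_2^2\ \ge\ \frac{Z^2}q-2n.$$

For the inequality, keep only coordinate $a$ of the $a$-th vector and apply Cauchy–Schwarz.

The chain rule gives $\ln|F|=\mathbb E\sum_v\ln(1/\pi_v(\ell_v))$. Terms with $\pi_v(\ell_v)<n^{-2}$ contribute at most $nq\cdot2n^{-2}\ln n\le1$. For $y\in[n^{-2},1]$, we have $\ln(1/y)\le4(1-y)\ln n$. Thus $n/4\le1+4\Lambda\,\mathbb EZ$, and so $\mathbb EZ\ge n/(20\Lambda)$. It follows that

$$\mathbb E[\psi\cdot\chi]\ge\frac{n^2}{800q\Lambda^2}-n. \tag{7}$$

*Step 3: the statistic has small correlation with each slack.* Let $A$ be the event that $f(\ell)\le e^{5\Lambda}\,\mathbb Ef$ for every listed $f$. Markov's inequality gives $\Pr[A^c]\le e^{-3\Lambda}\le n^{-3}$. Define

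$$\varphi=1_A\psi-\mathbb E[1_A\psi].$$

Let $f$ be a listed function or the constant $1$. For every unit vector $w$, (6) yields

$$|\mathbb E[f1_A\,w\cdot\psi]|\le\big(40\Lambda+e^{5\Lambda}\cdot2n\cdot e^{-8\Lambda}\big)\mathbb Ef\le41\Lambda\,\mathbb Ef.$$

Consequently,

$$\|\mathbb E[f\varphi]\|_2\le82\Lambda\,\mathbb Ef. \tag{8}$$

Since $\mathbb E\psi=0$, replacing $\psi$ by $\varphi$ changes the left side of (7) by at most $2n^2\Pr[A^c]\le1$. As $q\Lambda^2\le\sqrt n$, we obtain

$$\mathbb E[\varphi\cdot\chi]\ge\frac{n^2}{1000q\Lambda^2}. \tag{9}$$

*Step 4: the expected gain.* Put $h_g=\Lambda^{-2}\,g\cdot\varphi$, which has mean zero on $F$. By (8) and Hoeffding's inequality,

$$\Pr_g[h_g\notin\mathcal D]\le2e^{2\Lambda}\exp\!\big(-\Lambda^2/(2\cdot82^2)\big)\le n^{-4}.$$

Let $W(g)=\mathbb E[(g\cdot\varphi)(g\cdot\chi)]$. Then $|W(g)|\le n^4$ and $\mathbb E_gW(g)=\mathbb E[\varphi\cdot\chi]$. We always have $\nu(g)\ge0$, and $\nu(g)\ge\Lambda^{-2}W(g)$ whenever $h_g\in\mathcal D$. By (9),

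$$\mathbb E_g\nu(g)\ge\Lambda^{-2}\big(\mathbb E[\varphi\cdot\chi]-1\big)\ge\frac{n^2}{2000q\Lambda^4}.$$

*Step 5: concentration.* The triangle inequality gives $2\nu(g)\le\nu(c^0+g)+\nu(c^0-g)$. Since $g$ and $-g$ have the same distribution, $\mathbb E_g\nu(c)\ge\mathbb E_g\nu(g)$.

Apply (5) to $g\mapsto\nu(c^0+g)$, with $\rho=n/\sqrt q$ and $t=n^2/(4000q\Lambda^4)$. This shows that $\nu(c)\ge t$ except with probability $C\exp(-\Omega(n^2/(q\Lambda^8)))$. For large $n$, we have $t\ge\Delta$, and this probability is at most $\exp(-n^2/(q\Lambda^9))$. □

### 4.2 A Short List That Serves All Trees

Lemma 2 applies to a set chosen before the weights, whereas the leaves are chosen afterwards. A direct union bound over possible leaves fails when $k$ is large, since the conditions on one path can encode the entire instance. The next lemma overcomes this difficulty. It is related in spirit to the product method of Impagliazzo and Williams (2010) and to asymmetric communication arguments (Miltersen et al. 1998).

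Given functions $z_1,\dots,z_k:\Omega\to\mathbb Z$, each element of $\Omega$ follows a unique path in a tree. We say that it *reaches* the nodes on that path.

**Lemma 3.** *Let $\Omega$ be a finite set and $z_1,\dots,z_k:\Omega\to\mathbb Z$. Let $K\ge2$ be an integer and $\theta=2+\ln(12k)/\ln K$. Let $L\ge1$ satisfy $|\Omega|L^{-\theta}\ge6kK$. There is a family $\mathcal H$ of at most $(15k^2K)^{K\ln L}$ subsets of $\Omega$, each of size at least $|\Omega|L^{-\theta}$, with the following property. For every tree with at most $L$ leaves, all elements of some $F\in\mathcal H$ reach the same leaf.*

*Proof.* Let $M=6kK$, and consider $F\subseteq\Omega$ with $|F|\ge M$. For each $i$, sort $F$ by $z_i$, breaking ties by a fixed order. Cut this list into $M$ consecutive blocks of nearly equal size. Each block has between $|F|/(2M)$ and $2|F|/M$ elements. Call the first and last blocks of each list *end blocks*, and let $F^\circ$ be $F$ with all $2k$ end blocks removed.

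The *successors* of $F$ are

- the end blocks, and
- the intersections of $F^\circ$ with an initial or final segment of blocks in one list.

There are at most $2k(M+1)\le14k^2K$ successors. Let $\mathcal H$ consist of the sets of size at least $|\Omega|L^{-\theta}$ obtained from $\Omega$ by at most $K\ln L$ successor steps. Its cardinality is within the stated bound.

Now fix a tree, and let $\tau(F)$ be the number of leaves reached by elements of $F$. We claim that if $|F|\ge M$ and $\tau(F)\ge2$, then some nonempty successor $F'$ satisfies

$$\tau(F')\le\Big(1-\frac1K\Big)\tau(F),\qquad \frac{|F'|}{|F|}\ge\Big(\frac{\tau(F')}{\tau(F)}\Big)^\theta. \tag{10}$$

Choose a deepest node $v$ whose subtree contains more than $(1-1/K)\tau(F)$ of the leaves reached by $F$. Since $(1-1/K)\tau(F)\ge1$, the node $v$ is not a leaf. Let $\mu_0$ and $\mu_1$ be the fractions of the $\tau(F)$ leaves that lie below its two children. Then $0<\mu_j\le1-1/K$ and $\mu_0+\mu_1\le1$.

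*Case 1: some end block $F'$ has no element reaching $v$.* Then $\tau(F')<\tau(F)/K$ and $|F'|/|F|\ge1/(12kK)\ge K^{-\theta}$. So (10) holds.

*Case 2: every end block has an element reaching $v$.* Then all of $F^\circ$ reaches $v$. Indeed, if an element of $F^\circ$ violated a condition $z_i\le t$ on the path to $v$, so would the whole last block of list $i$. Conditions $z_i\ge t+1$ are symmetric.

The branching at $v$ splits at most one block of the corresponding list. Remove that block from $F^\circ$, if there is one. What remains is the union of two sets $F_0$ and $F_1$, where $F_j$ reaches child $j$ and is either empty or a successor. As $\theta\ge2$,

$$\frac{|F_0|+|F_1|}{|F|}\ \ge\ 1-\frac{2(2k+1)}M\ \ge\ 1-\frac1K\ \ge\ \mu_0^\theta+\mu_1^\theta.$$

Hence $|F_j|\ge\mu_j^\theta|F|$ for some $j$. Since $\tau(F_j)\le\mu_j\tau(F)$, this proves the claim.

Apply the claim repeatedly, starting from $\Omega$. The invariant $|F|\ge|\Omega|(\tau(F)/L)^\theta$ is preserved, and it guarantees $|F|\ge M$. After at most $K\ln L$ steps we have $\tau(F)=1$, and this $F$ belongs to $\mathcal H$. □

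**Lemma 4.** *In Setting (S), suppose that $|\Omega|\ge e^{n/4}$. Fix $z_1,\dots,z_k:\Omega\to\mathbb Z$ with $k\le R$ before drawing $g$, and define $L$ by*

$$\ln L=\Big(\ln|\Omega|-\frac n4\Big)\frac{\ln n}{2\ln(12kn)}.$$

*With probability at least $1-e^{-n}$, every tree with at most $L$ leaves has a leaf reached by all elements of a loose set.*

*Proof.* Take $K=\lceil\sqrt n\rceil$. Then $\theta\le2\ln(12kn)/\ln n$, so $|\Omega|L^{-\theta}\ge e^{n/4}\ge6kK$. Lemma 3 gives a family $\mathcal H$, independent of $g$, with

$$\ln|\mathcal H|\le2\sqrt n\cdot n\ln n\cdot3\Lambda\le n^{3/2}\Lambda^3.$$

By Lemma 2 and $q\Lambda^{13}\le\sqrt n$, each member fails to be loose with probability at most $\exp(-n^{3/2}\Lambda^4)$. A union bound completes the proof. □

### 4.3 Random Instances

**Theorem 3.** *Fix $0<\varepsilon<\alpha\le1/2$. Assign to each sign pattern a formulation of size at most $\exp(n^{\varepsilon/30})$. For a random instance, the following holds w.h.p. for every tree of the assigned formulation that certifies $n^{2-\alpha}\ln n$.*

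*(a) If the formulation has $k$ integer variables, the number of leaves is at least*

$$\exp\Big(\frac{\alpha-\varepsilon}2\cdot\frac{n\ln^2n}{\ln(kn)}\Big).$$

*(b) If the integer variables are binary and $k\le n^{3/2}$, the number of leaves is at least $n^{(\alpha-\varepsilon)n}$.*

*In particular, the bounds with $\alpha=1/2$ apply to every tree that certifies $\mathrm{opt}(c)+1$.*

*Proof.* Let $q=\lfloor n^{\alpha-\varepsilon/2}\rfloor$. Let $\Omega$ consist of the labelings that use every label between $n/(2q)$ and $2n/q$ times and define $\sigma$-essential partitions.

By Chernoff's bound, a $1-o(1)$ fraction of all labelings satisfy the size condition. Fix one of them. Two vertices in a cluster have no common positive neighbor in that cluster with probability at most $(3/4)^{\sqrt n/2-2}$. Two clusters have no negative edge between them with probability at most $2^{-n/4}$. The partition is therefore $\sigma$-essential with probability $1-o(1)$. By Markov's inequality, $|\Omega|\ge q^n/2$ w.h.p.

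Condition on such a $\sigma$. This fixes the formulation and leaves $g$ uniform. Choose the points $p_\ell$ by Lemma 1, take the $R=r+2k$ functions described after (3), and set $c^0=2\sigma$. Since $\Lambda\le(1+o(1))n^{\varepsilon/30}$, we have

$$q\Lambda^{13}\le\sqrt n,\qquad \Delta\ge n^{2-\alpha+\varepsilon/4}.$$

Thus Setting (S) applies. By (1), the point (4) of any loose set satisfies

$$c\cdot x(p)\ge\Delta-4n^{3/2}\sqrt{\ln n}>n^{2-\alpha}\ln n. \tag{11}$$

So no leaf of a certifying tree is reached by all elements of a loose set. By Lemma 4, the logarithm of the number of leaves exceeds

$$\Big(n\ln q-\ln2-\frac n4\Big)\frac{\ln n}{2\ln(12kn)}\ \ge\ \frac{\alpha-\varepsilon}2\cdot\frac{n\ln^2n}{\ln(kn)}.$$

This proves (a).

For (b), a nonempty set of labelings reaching a leaf is determined by a partial assignment to the integer variables. There are at most $3^k$ such sets. By Lemma 2 and a union bound, w.h.p. all those of size at least $e^{n/4}$ are loose. A certifying tree then has at least $|\Omega|e^{-n/4}\ge n^{(\alpha-\varepsilon)n}$ leaves.

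The last assertion follows from (1). □

**Remark 1 (Local cuts).** Fix any list of affine functions together with the formulation, and count it in the size. Let each node add all equations valid for its feasible points, and all inequalities $f(p)\ge b$ valid for them with $f$ in the list. After the list is appended to the $f_j$, the point (4) satisfies these additions. So Theorem 3 and Theorem 4 below remain true. For polynomially many variables, this covers all locally valid cuts with $n^{o(1)}$ nonzero, polynomially bounded integer coefficients.

**Remark 2 (Maximum cut).** Take $q=2$, $\Omega=[2]^n$, and $c^0=0$. Consider any polynomial-size mixed-integer linear model, fixed before the weights, that has a feasible point over each bipartition. By Lemma 4 and (1), it w.h.p. needs $2^{\Omega(n)}$ leaves to solve maximum cut with random $\pm1$ weights.

### 4.4 Few Positive Edges

We next show that the bound of Theorem 2(a) is optimal among polynomial-size formulations, up to a constant factor in the exponent.

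**Theorem 4.** *Let $2n\le m\le\binom n2$. There is a sign pattern with at most $m$ positive edges that has the following property. For every formulation for it with size at most $\exp(n^{1/60})$ and $k$ integer variables, there are integer weights $c$ with this pattern and $|c_e|\le n^3$ such that every tree certifying $\mathrm{opt}(c)+1$ has at least*

$$\Big(\frac mn\Big)^{\,n\ln n/(25\ln(kn))}$$

*leaves.*

*Proof.* Let $q=\min\{\lfloor m/n\rfloor,\lfloor n^{1/4}\rfloor\}$. Divide $V$ into $q$ *anchors* and $N=n-q$ *items*. Assign

- weight $4N$ to each edge between an anchor and an item,
- weight $-4qN^2$ to each edge between two anchors, and
- weight $c'_e=-2+g_e$ to each edge between two items, where $g$ is a uniform sign vector.

The sign pattern does not depend on $g$, and it has $qN\le m$ positive edges.

A partition that joins two anchors has value at most $0$ and is not optimal. If an item's cluster contains no anchor, moving the item to an anchor's cluster gains at least $4N-3N>0$. Every optimal partition therefore corresponds to a labeling $\ell\in[q]^N$. Its value is $4N^2+c'\cdot\chi(\ell)$.

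Let $\Omega$ consist of the labelings whose class sizes differ by at most one. These minimize the number of item edges inside clusters. By (1) for $g$, w.h.p.

$$\mathrm{opt}(c)\le4N^2+\min_{\ell\in\Omega}c'\cdot\chi(\ell)+8N^{3/2}\sqrt{\ln N}.$$

The corresponding partitions of $V$ are essential, so Lemma 1 supplies points $p_\ell$. Setting (S) holds on the $N$ items with $c^0=-2\cdot\mathbf 1$, because $q\Lambda^{13}=O(n^{28/60})$. Moreover, $\Delta\ge N^{3/2}\Lambda^8$. The point (4) of a loose set therefore has value greater than $\mathrm{opt}(c)+1$.

The balanced multinomial coefficient is the largest, so $|\Omega|\ge q^N/(N+1)^q$. Since $q\ge2$,

$$\ln|\Omega|-\frac N4\ \ge\ \frac12\,n\ln q\ \ge\ \frac1{10}\,n\ln\frac mn.$$

Lemma 4 now gives the stated bound for all but an $o(1)$ fraction of the vectors $g$. □

## 5 MaxSAT Counterpart

The transitive MaxSAT encoding has the variables $x_{ij}$ and one hard clause for each triangle inequality. A solver that learns clauses can reuse its deductions, so a lower bound for trees does not apply to it. We instead count its uses of the objective bound.

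Fix a formulation. A *$U$-no-good* is a partial 0-1 assignment to the edge variables such that $c\cdot x(p)\le U$ for all $p\in Q$ that agree with it. A set of no-goods is a *cover* if every partition extends one of them.

Consider a solver that adds clauses excluding no-goods and stops when these clauses and the hard clauses are unsatisfiable. It must produce a cover, whatever propositional reasoning it uses. This also holds if some hard clauses are deleted.

The model includes bounds obtained by packing unsatisfiable cores of the unit soft clauses. Such a core, together with the current fixings, contains a cycle with exactly one negative literal. The corresponding cycle inequality follows from the inequalities of $\mathrm P(G)$.

**Theorem 5.** *Fix $0<\varepsilon<1/3$. Assign to each sign pattern a formulation of size at most $\exp(n^{\varepsilon/30})$. For a random instance, w.h.p. every cover by $n^{5/3}$-no-goods has at least $n^{(1/3-\varepsilon)n}$ members.*

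*Proof.* Use the setup in the proof of Theorem 3 with $\alpha=1/3$, and let $D=\lceil q\ln n\rceil$. We replace Lemma 3 by the graph container argument (Kleitman and Winston 1982; Sapozhenko 2001).

A *description* consists of sets $C_1,\dots,C_q\subseteq V$, a graph $H_0$ with at most $qnD$ edges, and a partition of $V$. It defines the set of all $\ell\in\Omega$ such that

- $\ell^{-1}(a)\subseteq C_a$ for every label $a$,
- the ends of each edge of $H_0$ have different labels, and
- $\ell$ is constant on each part of the partition.

There are $\exp(O(nq^2\ln^2n))$ descriptions, and $nq^2\ln^2n=o(n^2/(q\Lambda^9))$. By Lemma 2, w.h.p. every described set of size at least $e^{n/4}$ is loose.

Consider a partial assignment extended by at least $e^{3n}$ labelings in $\Omega$. Let $H$ be the graph of edges fixed to $0$, and let $\Gamma(T)$ denote the neighborhood of $T$ in $H$. Each class $I$ of an extending labeling is independent in $H$.

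Start with $T=\emptyset$. While some vertex of $I$ has at least $D$ neighbors outside $\Gamma(T)$, add it to $T$. At termination $|T|\le n/D$, and $I$ is contained in

$$C(T)=\{v\notin\Gamma(T):\ v\text{ has fewer than } D\text{ neighbors outside }\Gamma(T)\}.$$

The graph $H[C(T)]$ has maximum degree less than $D$.

Each extending labeling thus yields a tuple $(T_1,\dots,T_q)$. There are at most $(n+1)^{qn/D}\le e^{2n}$ tuples, so one tuple is shared by at least $e^n$ labelings. Form a description from the sets $C_a=C(T_a)$, the graph $H_0=\bigcup_aH[C_a]$, and the components of the edges fixed to $1$. The described set contains those $e^n$ labelings and is therefore loose.

Every member of this set extends the partial assignment. Indeed, an edge of $H$ whose ends both had label $a$ would lie in $H[C_a]$ and hence in $H_0$. The affine combination (4) therefore agrees with the assignment as well. By (11), the assignment is not a no-good.

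Every no-good is thus extended by fewer than $e^{3n}$ members of $\Omega$. A cover has at least $q^n/(2e^{3n})\ge n^{(1/3-\varepsilon)n}$ members. □

## 6 Limits of the Lower Bounds

Two restrictions in Theorem 3 are clearly needed. A formulation that depends on all the weights can include the inequality $c\cdot x\le\mathrm{opt}(c)$. Also, a semidefinite relaxation w.h.p. certifies $O(n^{3/2})$ without branching, through the largest eigenvalue of the weight matrix.

We give two further limits. The first shows that the exponent $\alpha$ in Theorem 3(b) is exact.

**Theorem 6.** *Fix $0<\alpha\le1/2$. There is a polynomial-size formulation with $O(n\log n)$ binary variables that, for a random instance, w.h.p. certifies $n^{2-\alpha}\ln n$ with at most $n^{(\alpha+o(1))n}$ leaves.*

*Proof.* Let $s=\lceil n^{1-\alpha}\rceil$ and $q=\lfloor n/s\rfloor+1$. Given a partition, put each cluster of size at least $s$ into its own *marked* bin. Pack the other clusters greedily into unmarked bins, closing a bin once it has $s$ vertices. This uses at most $q$ bins, and each unmarked bin has fewer than $2s$ vertices.

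Give each vertex $v$ two probability vectors: $w_v\in\mathbb R^n$ for its cluster and $y_v\in\mathbb R^q$ for its bin. Assign distinct binary codewords to the coordinates of each vector, and require the resulting convex combination of codewords to be integral. This forces unit vectors and uses $O(n\log n)$ binary variables.

Add a binary mark $b_a$ for each bin $a$. Impose $0\le x\le1$ and, for all indices,

$$w_{uj}+w_{vj}-1\le x_{uv}\le1-w_{uj}+w_{vj},$$

$$y_{ua}+y_{va}+b_a-2\le x_{uv}\le1-y_{ua}+y_{va},\qquad \sum_vy_{va}\le2s+nb_a.$$

The feasible vectors $x$ are exactly the partition vectors.

Branch on all marks and all bits of the bin codewords. This creates at most $(2q)^n2^q=n^{(\alpha+o(1))n}$ leaves. At a nonempty leaf, $x=0$ between bins and $x=1$ inside marked bins. The unmarked bins contain at most $ns$ edges. The LP value is therefore at most $\mathrm{opt}(c)+3ns$, and (1) completes the proof. □

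The second limit is that the superexponential bound fails if arbitrary integer disjunctions are allowed. The construction follows the idea of Russian doll search (Verfaillie, Lemaître, and Schiex 1996).

**Theorem 7.** *Let $c$ be integral. If branching is also allowed on the functions $z_S=\sum_{\{i,j\}\subseteq S}c_{ij}x_{ij}$ for $S\subseteq V$, then $\mathrm{RP}^*(G)$ has a tree with at most $3^n$ leaves that certifies $\mathrm{opt}(c)$.*

*Proof.* Let $\mathrm{opt}(S)$ be the optimum of the instance induced by $S$. Along one main path, process the sets with $|S|\ge2$ in order of increasing size. Continue the path with $z_S\le\mathrm{opt}(S)$, and create a side branch with $z_S\ge\mathrm{opt}(S)+1$. The last node of the main path has LP value at most $\mathrm{opt}(c)$.

In the side branch for $S$, start with $C=\{v\}$ for some $v\in S$, and with $B=\emptyset$. While some $u\in S\setminus(C\cup B)$ has a positive edge to a vertex $w\in C$, branch on $x_{uw}$. Add $u$ to $C$ if the value is $1$, and to $B$ otherwise. This creates at most $2^{|S|-1}$ leaves.

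At each of them, (2) forces $x=1$ inside $C$ and $x=0$ between $C$ and $B$. All other edges between $C$ and $S\setminus C$ are nonpositive. Writing $c(C)$ for the weight inside $C$, and using the earlier conditions on the main path, we get

$$z_S\le c(C)+z_{S\setminus C}\le c(C)+\mathrm{opt}(S\setminus C)\le\mathrm{opt}(S).$$

So these leaves have empty relaxations. The total number of leaves is at most $1+\sum_{|S|\ge2}2^{|S|-1}\le3^n$. □

## 7 Conclusion

For variable branching with LP bounds, no polynomial-size formulation based on signs brings the search for an optimal clustering down to single-exponential size. Sparsity of the positive edges does help, and $\mathrm{RP}^*(G)$ already attains the optimal worst-case order $(m_{>0}/n)^{\Theta(n)}$ for $m_{>0}\ge2n$. These bounds are asymptotic and do not predict running times on particular benchmarks.

Two questions remain open. The exponent in Theorem 3(a) decreases with the number of integer variables, and we do not know whether the bound of Theorem 3(b) holds for every polynomial-size formulation. We also do not know whether Theorem 5 extends to clause learning on arbitrary auxiliary variables.
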